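\documentclass[12pt, letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,setspace,times}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\DeclareMathOperator{\E}{\mathbf{E}}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[proposition]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{example*}{Running Example}
\setlist[enumerate]{label=(\roman*)}

\title{Tournaments with Managerial Discretion\\ under General Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

\begin{abstract}
A manager hires the colleague against whom she will compete for a share of their joint output. Xiao and Zaman (2026) show that the optimal head start leads her to hire the strongest candidate when noise is symmetric, unimodal, and of sufficiently large variance. We prove this for every bounded noise density, provided that pure-strategy equilibria exist on an interval of head starts that reaches high enough, the candidate pool is wide enough, and costs satisfy an explicit curvature bound implied by the global second-order conditions. For smooth noise satisfying an explicit form of those conditions, we also find the best monotone rule for dividing the prize according to the output difference. It is a lottery over at most two head starts, and it again secures the strongest hire. A single head start, possibly infinite, suffices when noise is log-concave. No other smooth symmetric density has this property for all costs, abilities, and scales.
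\end{abstract}

\clearpage

\begin{quote}
\emph{``If each of us hires people who are smaller than we are, we shall become a company of dwarfs.''}

\hfill ---David Ogilvy, \emph{Ogilvy on Advertising}
\end{quote}

\section{Introduction}

An employee who fills a vacancy on her own team has two reasons to care about whom she picks. A capable colleague enlarges the bonus pool, and he also claims more of it. When the second consideration prevails, she passes over the best candidate. Xiao and Zaman (2026) call this \emph{hiring sabotage} and study it in a Lazear and Rosen (1981) tournament whose prize is a fraction of joint output. Their main result, Proposition~1, says that a principal who can give the manager a head start sets it high enough to secure the strongest hire and, under a further condition, no higher. For uniform noise and quadratic costs, they also derive the optimal payout ratio and show that the loser should receive nothing.

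Their general result assumes smooth, symmetric, unimodal noise, and its proof lets the variance grow while the range of head starts stays fixed. In that limit, the manager hires the strongest candidate at \emph{every} feasible head start (Remark~\ref{rem:limit}). The limiting argument therefore does not reach the head starts at which sabotage occurs.

We prove the result at those head starts, and for noise of any shape (Proposition~\ref{prop:head}). The density must be bounded, but it may be skewed, multimodal, or heavy-tailed. In place of large variance, we require a curvature bound on costs and the existence of pure-strategy equilibria on an interval of head starts that reaches high enough. The curvature bound follows from the global second-order conditions. With quadratic costs it cannot be avoided: its weak form is necessary for equilibria to exist and be unique at all head starts. We also need a wide enough candidate pool. With quadratic costs, it suffices that the weakest candidate have at most a third of the ability of the strongest, whatever the noise. Throughout, an indifferent manager chooses the stronger candidate.

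Our other results mostly concern smooth noise that satisfies an explicit second-order condition, \eqref{S} below. We first ask whether the principal should stop at the head start that just removes sabotage. For log-concave noise and convex marginal costs, one inequality at one point decides the question (Proposition~\ref{prop:enough}). For normal noise and quadratic costs, the principal stops there exactly when the variance is \emph{below} a threshold. A large variance thus works against the ``just enough'' conclusion.

We then let the principal divide the prize by any monotone function of the output difference (Proposition~\ref{prop:rule}). Every optimal rule secures the strongest hire, and a lottery over at most two head starts is optimal. For log-concave noise, one head start is enough. For any other smooth symmetric shape, there are costs, abilities, and scales at which it is not. With quadratic costs we also determine the payout ratio, and we show that the uniform--quadratic contract of Xiao and Zaman is optimal among all monotone rules that admit pure-strategy equilibria (Proposition~\ref{prop:alpha}).

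Xiao and Zaman sign the encouragement, discouragement, and hiring effects of a marginal change in the head start. Our argument is global and signs none of them. We show that, once the manager hires optimally, output cannot exceed a ceiling that increases in her chance of winning. The ceiling is attained only with the strongest candidate. We then construct a head start that attains it at a winning probability higher than in any equilibrium with sabotage.

The model and the question are due to Xiao and Zaman (2026), which is the closest work. Carmichael (1988) and Friebel and Raith (2004) study incumbents who fear able recruits. Gershkov, Li, and Schweinzer (2009) and G\"uth et al.\ (2016) study prizes tied to output, and Drugov and Ryvkin (2017) and Fu and Wu (2020) study optimal bias. With symmetric players and a fixed budget, Drugov and Ryvkin (2020) show that tail behavior determines whether the winner should take all. In that setting, Drugov, Ryvkin, and Zhang (2024) show that under log-concavity a winner-take-all scheme with a standard is optimal among anonymous monotone contracts. Proposition~\ref{prop:rule} is a counterpart with unequal players, an output-dependent prize, and a hiring constraint. Our two-step rules resemble the winning gaps of Nalebuff and Stiglitz (1983) and Imhof and Kr\"akel (2014), but here agents are risk neutral. The proofs borrow strategic equivalence to zero-sum games (Moulin and Vial 1978), a sandwich argument for differentiability (Clausen and Strub 2020), and the characterization of log-concavity by the density-quantile function (Bobkov 1996).

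\section{The Model}

\subsection{Setup}

The environment is that of Xiao and Zaman (2026), with weaker restrictions on noise and a larger set of contracts. Abilities lie in $\Theta=[\underline\theta,\bar\theta]$, where $0<\underline\theta<\bar\theta$. A manager (she) of known ability $\theta_m\in\Theta$ picks a new hire (he) of any ability $\theta_n\in\Theta$. Knowing both abilities, the two simultaneously choose efforts $e_i\ge0$ at cost $c(e_i)/\theta_i$. The function $c$ is twice continuously differentiable, with $c(0)=c'(0)=0$, $c''>0$, and $\lim_{e\to\infty}c'(e)>2\bar\theta$.

Outputs are $y_i=e_i+\varepsilon_i$. The difference $\xi=\varepsilon_n-\varepsilon_m$ has distribution $G$, and $\E[\varepsilon_m+\varepsilon_n\mid\xi]=0$. We assume that $G$ has a bounded density. Let $\bar g$ be the Lipschitz constant of $G$, and write $g(x)=G'(x)$ wherever the derivative exists.

Before hiring, the principal commits to a payout ratio $\alpha\in(0,1)$ and a \emph{sharing rule}, which is a nondecreasing function $s:\mathbb R\to[0,1]$. The manager receives the fraction $s(y_m-y_n)$ of the prize $\alpha(y_m+y_n)$, and the new hire receives the rest. A \emph{head start} $h$ is the rule $s(t)=\mathbf 1\{t+h\ge0\}$. The values $h=\pm\infty$ give the prize to one agent outright. Up to a null set, every rule is a mixture of head starts. The manager's expected fraction at the effort difference $d=e_m-e_n$ is therefore
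\begin{equation}\label{P}
P(d)=\int G(d+h)\,d\mu(h)
\end{equation}
for some probability measure $\mu$ on $[-\infty,\infty]$. In particular, $P$ is nondecreasing and $\bar g$-Lipschitz.

A rule is \emph{admissible} if the effort subgame $\Gamma(\theta_n)$ has a pure-strategy equilibrium for every $\theta_n\in\Theta$. We study pure-strategy subgame-perfect equilibria in which the manager picks the strongest of her optimal candidates. There is \emph{sabotage} if she picks $\theta_n<\bar\theta$. Profit is $(1-\alpha)S$, where $S=e_m+e_n$ is expected output. Until Section~\ref{sec:alpha}, $\alpha$ is fixed, so the principal maximizes $S$.

Let $\bar e$ be the positive solution of $c(e)=2\alpha\bar\theta e$, and let $\kappa=\min_{[0,\bar e]}c''$. Let $\phi$ be the inverse of $c'$ on $[0,c'(\bar e)]$, continued to the right with constant slope $1/c''(\bar e)$. Then $\phi(0)=0$ and $0<\phi'\le1/\kappa$. Note also that $c'(\bar e)>2\alpha\bar\theta$. We maintain two assumptions.

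\begin{assumption}[Curvature]\label{A1}
$2\alpha\bar\theta\,\bar g<\kappa$.
\end{assumption}

\begin{assumption}[Wide pool]\label{A2}
$2\,\phi\bigl(\alpha\underline\theta\bar\theta/(\bar\theta-\underline\theta)\bigr)\le\phi(\alpha\bar\theta)$.
\end{assumption}

Assumption~\ref{A2} quantifies the requirement in Xiao and Zaman that $\underline\theta$ be small. It does not involve the noise. For $c(e)=e^2/2$, the two assumptions read $2\alpha\bar\theta\bar g<1$ and $\underline\theta\le\bar\theta/3$.

\subsection{Tournament Stage}

In $\Gamma(\theta_n)$, expected payoffs are
\[
u_m=\alpha P(d)S-\frac{c(e_m)}{\theta_m},\qquad
u_n=\alpha\bigl(1-P(d)\bigr)S-\frac{c(e_n)}{\theta_n}.
\]
Their sum is additively separable in the two efforts, so the subgame is strategically equivalent to a zero-sum game. This gives uniqueness and monotonicity without concave payoffs.

\begin{lemma}\label{lem:tour}
Fix an admissible rule.
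\begin{enumerate}
\item Each subgame has exactly one pure-strategy equilibrium, and its efforts lie in $[0,\bar e]$. The function $P$ is differentiable at the equilibrium value of $d$. With $q=P(d)$ and $p=P'(d)$,
\begin{equation}\label{foc}
e_m=\phi\bigl(\alpha\theta_m(q+Sp)\bigr),\qquad e_n=\phi\bigl(\alpha\theta_n(1-q+Sp)\bigr).
\end{equation}
\item Efforts are continuous in $\theta_n$. They are also continuous in $h$ over any interval on which the translates $P(\cdot+h)$ are admissible.
\item As $\theta_n$ rises, $e_n$ weakly rises and $d$ weakly falls.
\end{enumerate}
\end{lemma}

All proofs are in Appendix~\ref{app}. For $q\in[0,1]$ and $0\le p<\kappa/(2\alpha\bar\theta)$, let $Y(q,p)$ be the solution $S\ge 0$ of
\begin{equation}\label{Y}
S=\phi\bigl(\alpha\theta_m(q+Sp)\bigr)+\phi\bigl(\alpha\bar\theta(1-q+Sp)\bigr).
\end{equation}
The right-hand side is a contraction in $S$. Hence $Y$ is well defined and continuous, and it is strictly increasing in $p$. By \eqref{foc}, $Y(q,p)$ is the equilibrium output with the strongest candidate and an upper bound on output with any other.

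Some results use the second-order condition
\begin{equation}\label{S}\tag{S}
g\in C^1(\mathbb R)\quad\text{and}\quad
\alpha\bar\theta\,\sup_x\bigl(2g(x)+2\bar e\,|g'(x)|\bigr)<\kappa .
\end{equation}
Condition \eqref{S} implies Assumption~\ref{A1}, and it makes every rule admissible. Indeed, by \eqref{P}, each payoff is then concave in own effort on $[0,\bar e]^2$, so the game restricted to this square has a pure-strategy equilibrium. Any deviation above $\bar e$ earns a negative payoff, while zero effort earns a nonnegative one.

\begin{remark}\label{rem:nec}
Suppose that $g\in C^1(\mathbb R)$ attains its maximum. When $d+h$ is at that maximum, the second derivative of the strongest candidate's payoff is $2\alpha\bar g-c''(e_n)/\bar\theta$. Thus Assumption~\ref{A1} holds whenever his second-order condition holds strictly on $[0,\bar e]^2$ for all $h$. With quadratic costs, more is true. If $\Gamma(\bar\theta)$ has a unique pure-strategy equilibrium for every real $h$, then $d+h$ is continuous in $h$ and within $\bar e$ of $h$, so it passes through the maximum of $g$. His effort there is positive, and its local optimality requires $2\alpha\bar\theta\bar g\le1$.
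\end{remark}

\begin{example*}[Normal--Quadratic]
Let $\xi\sim\mathcal N(0,\sigma^2)$ and $c(e)=e^2/2$, so that $\bar e=4\alpha\bar\theta$ and $\kappa=1$. We have $g<0.4/\sigma$ and $|g'|<0.242/\sigma^2$. Hence \eqref{S} holds whenever $\sigma\ge2\alpha\bar\theta$.
\end{example*}

\subsection{Hiring Stage}

Define the \emph{wedge} $w=Sp-q$. Since $\partial u_m/\partial e_n=-\alpha w$, a positive wedge means that the manager would prefer her colleague to work less. Equation \eqref{foc} becomes
\begin{equation}\label{focw}
e_m=\phi\bigl(\alpha\theta_m(2q+w)\bigr),\qquad e_n=\phi\bigl(\alpha\theta_n(1+w)\bigr).
\end{equation}
With the strongest candidate and a zero wedge, output equals
\[
K(q)=\phi(2\alpha\theta_mq)+\phi(\alpha\bar\theta).
\]
This strictly increasing function is the ceiling mentioned in the introduction.

\begin{lemma}\label{lem:hire}
Fix an admissible rule.
\begin{enumerate}
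\item In every subgame, $w$ has the same sign as $p\,[\phi(2\alpha\theta_mq)+\phi(\alpha\theta_n)]-q$.
\item At the manager's choice, $w<0$ implies $\theta_n=\bar\theta$, and $w>0$ implies $\theta_n<\bar\theta$.
\item At the manager's choice, $S\le K(q)$. The inequality is strict if there is sabotage.
\end{enumerate}
\end{lemma}

The lemma does not require the manager's payoff to be single-peaked in $\theta_n$. It also covers the case in which she hires the weakest candidate.

\section{Optimal Head Start}

Under a head start $h$, call $x=d+h$ the manager's \emph{margin}, so that $q=G(x)$ and $p=g(x)$. By Lemma~\ref{lem:hire}(i), the margins at which the strongest candidate would produce a positive wedge form the set
\[
D=\bigl\{x:\ g(x)\text{ exists and }G(x)<g(x)K(G(x))\bigr\}.
\]
This set need not be an interval. Let $\bar x=\sup D$, with $\bar x=-\infty$ if $D$ is empty. When $\bar x$ is finite, define
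\begin{equation}\label{hbar}
\bar h=\bar x-\phi\bigl(2\alpha\theta_mG(\bar x)\bigr)+\phi(\alpha\bar\theta).
\end{equation}

\begin{proposition}\label{prop:head}
Let $G$ have any bounded density, and let Assumptions~\ref{A1} and~\ref{A2} hold. Suppose the principal chooses from an interval $\mathcal H\subseteq\mathbb R$ of admissible head starts that contains some $h>\bar x+\bar e$. Then every optimal head start induces the manager to hire the strongest candidate.

More precisely, if any head start in $\mathcal H$ causes sabotage, then $\bar h\in\mathcal H$ and the following hold within $\mathcal H$.
\begin{enumerate}
\item No $h\ge\bar h$ causes sabotage, and $\bar h$ is the supremum of the head starts that do.
\item Output at $\bar h$ is $K(G(\bar x))$, and every $h<\bar h$ yields strictly less.
\end{enumerate}
\end{proposition}

Output is continuous over the head starts $h\ge\bar h$, and over all of $\mathcal H$ if sabotage never occurs. An optimal head start therefore exists when $\mathcal H$ is compact. Under \eqref{S}, $g$ is Lipschitz and integrable, so it vanishes at infinity. Then $\bar x<\infty$, and one may take $\mathcal H=\mathbb R$.

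\begin{remark}\label{rem:limit}
Xiao and Zaman take $\mathcal H=[-\bar H,\bar H]$ and $G(x)=F(x/\sigma)$ with $F$ symmetric, and they let $\sigma$ be large. Assumption~\ref{A1} then holds. Every $x\in D$ satisfies $G(x)<\bar gK(1)=O(1/\sigma)$, so $\bar x\to-\infty$ as $\sigma\to\infty$. Proposition~\ref{prop:head} therefore contains the first claim of their Proposition~1. It also shows that, for fixed $\bar H$ and large $\sigma$, no feasible head start causes sabotage, because $\bar h\le\bar x+\bar e<-\bar H$.
\end{remark}

Should the principal go beyond $\bar h$? Xiao and Zaman show that the answer is no if the inequality in their Lemma~3 holds at every $h>\bar h$. They also observe that, for log-concave noise, convex marginal costs, and large variance, this inequality switches at most once. We can dispense with large variance and obtain an exact test at the single point $\bar x$. Let
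\[
k_m=\frac{c''\bigl(\phi(2\alpha\theta_mG(\bar x))\bigr)}{\theta_m},\qquad
k_n=\frac{c''\bigl(\phi(\alpha\bar\theta)\bigr)}{\bar\theta}.
\]

\begin{proposition}\label{prop:enough}
Suppose that Assumption~\ref{A2} and \eqref{S} hold, $\mathcal H=\mathbb R$, $g$ is log-concave, $c'$ is convex, and $D\neq\emptyset$. Then an optimal head start exists, and $\bar h$ is optimal if and only if
\begin{equation}\label{test}
\frac{G(\bar x)\,g'(\bar x)}{g(\bar x)^2}\le\frac{k_m-k_n}{k_m+k_n}.
\end{equation}
\end{proposition}

For the running example, let $F$ and $f$ be the standard normal distribution and density. Put $\psi(z)=\alpha f(z)\,[2\theta_m+\bar\theta/F(z)]$, and let $z^*\le0$ solve
\[
-\frac{zF(z)}{f(z)}=\frac{\bar\theta-\theta_m}{\bar\theta+\theta_m}.
\]

\begin{corollary}\label{cor:normal}
In the normal--quadratic example, let $\underline\theta\le\bar\theta/3$, $\sigma\ge2\alpha\bar\theta$, and $\mathcal H=\mathbb R$. Then some head starts cause sabotage, no optimal head start does, and $\bar x=\sigma\psi^{-1}(\sigma)$. The head start $\bar h$ is optimal if and only if $\sigma\le\psi(z^*)$. In particular, it is not optimal if $\theta_m\ge\bar\theta/4$.
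\end{corollary}

Both cases occur, since $\psi(z^*)/(\alpha\bar\theta)\to\infty$ as $\theta_m/\bar\theta\to0$. Xiao and Zaman expect the ``just enough'' head start to be optimal when the variance is large, because $g'/g$ is then small on bounded sets. But $\bar h$ leaves every bounded set. With much noise, the manager sabotages only under a handicap so severe that she almost surely loses. Effort incentives alone then lead the principal to treat her more favorably.

\section{Optimal Sharing Rule}

We now allow every sharing rule and assume \eqref{S}. This class includes the two-prize schemes in Appendix~B of Xiao and Zaman, with $\alpha$ now denoting the total share paid out.

Define the density-quantile function $I:[0,1]\to\mathbb R_+$ by $I(G(x))=g(x)$ for $x\in[-\infty,\infty]$, where $g(\pm\infty)=0$. Let $\hat I$ be its least concave majorant. By \eqref{P}, a rule that gives the manager the expected fraction $q$ has slope at most $\hat I(q)$. A steeper slope strengthens effort incentives, but it also makes a strong colleague more threatening. The second effect is summarized by
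\[
\hat q=\max\{q\in[0,1]:\ q\le\hat I(q)K(q)\}.
\]

\begin{proposition}\label{prop:rule}
Suppose that Assumption~\ref{A2} and \eqref{S} hold.
\begin{enumerate}
\item The highest output over all sharing rules is
\begin{equation}\label{Ystar}
Y^*=\max_{\hat q\le q\le1}Y\bigl(q,\hat I(q)\bigr).
\end{equation}
It is attained by a mixture of at most two head starts in $[-\infty,\infty]$. Every optimal rule induces the manager to hire the strongest candidate.
\item If $g$ is log-concave, a single head start is optimal among all sharing rules. It can be taken to be finite if $\hat q>0$.
\end{enumerate}
Conversely, let $g_0$ be a symmetric density that has a bounded continuous derivative and is not log-concave.
\begin{enumerate}[resume]
\item There are a cost function and abilities such that, for $g(x)=g_0(x/\sigma)/\sigma$ and all large $\sigma$, Assumption~\ref{A2} and \eqref{S} hold and no single head start, finite or infinite, is optimal.
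\end{enumerate}
\end{proposition}

A mixture of two head starts needs no actual randomization. The manager takes the whole prize if the output difference exceeds an upper threshold and nothing if it falls below a lower one. In between, the prize is split in fixed proportions. An infinite threshold amounts to a guaranteed share for one agent.

Part (ii) extends the winner-take-all result of Xiao and Zaman from uniform noise, quadratic costs, and two prizes to smooth log-concave noise, general costs, and all monotone rules. Part (iii) shows that it does not extend to their whole class of symmetric unimodal densities, which includes Student's $t$ with finite variance.

\section{Optimal Payout Ratio}\label{sec:alpha}

Finally, let the principal choose $\alpha$ along with the rule, and let costs be quadratic. Define
\[
\alpha(q)=\min\left\{\frac{1}{1+\sqrt{1-(\theta_m+\bar\theta)\hat I(q)}},\ \frac{q}{\hat I(q)\,(2\theta_mq+\bar\theta)}\right\},
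\]
where the second term is $+\infty$ if $\hat I(q)=0$. The first term is the ratio that the principal would choose at $q$ if hiring were not delegated. The second is the largest ratio at which the strongest candidate produces a nonpositive wedge.

\begin{proposition}\label{prop:alpha}
Suppose that $c(e)=e^2/2$, $\underline\theta\le\bar\theta/3$, and $2\bar\theta\bar g<1$.
\begin{enumerate}
\item No payout ratio and admissible rule yield a profit above
\[
\bar\theta\Big/\Bigl(1+\sqrt{1-2\theta_m\bar g}\Bigr)^{2}.
\]
\item If \eqref{S} holds at $\alpha=1$, then the highest profit over all payout ratios and rules is
\[
\max_{q\in[0,1]}\ \frac{\alpha(q)\,(1-\alpha(q))\,[\theta_mq+\bar\theta(1-q)]}{1-\alpha(q)(\theta_m+\bar\theta)\hat I(q)}.
\]
For any maximizer $q^*$, the ratio $\alpha(q^*)$ combined with the rule of Proposition~\ref{prop:rule} is optimal.
\end{enumerate}
\end{proposition}

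Part (i) needs no smoothness. Suppose that noise is uniform on $[-M/2,M/2]$ with $M>(1+\sqrt2)\bar\theta$. Xiao and Zaman (2026, Proposition~2 and Lemma~B.2) show that the contract $\alpha^*=(1+\sqrt{1-2\theta_m/M})^{-1}$, $h^*=2\alpha^*\bar\theta-M/2$ is admissible and earns $\bar\theta/(2/\alpha^*-2\theta_m/M)$. This equals the bound in (i) with $\bar g=1/M$. When $\underline\theta\le\bar\theta/3$, their contract is therefore optimal among all admissible monotone rules. Moreover, no other noise with density at most $1/M$ allows a higher profit.

\section{Conclusion}

Under a curvature bound and a wide candidate pool, and as long as pure-strategy equilibria exist over the relevant range, an optimal head start removes hiring sabotage whatever the shape of the noise density. The shape matters for two other questions. It determines whether the principal should stop as soon as sabotage disappears, and whether the winner should take the whole prize.

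Our results have limits. They do not cover noise so small that the effort subgames have only mixed equilibria. Assumption~\ref{A1} excludes costs with $c''(0)=0$. The zero-sum structure relies on there being two agents, and our rules divide a fixed fraction of output using only the output difference. We leave these extensions open.

\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{app}

\subsection{Preliminaries}

We write $(a,b)$ for $(e_m,e_n)$ and $\theta$ for $\theta_n$. Put $A(q)=\phi(2\alpha\theta_mq)$ and $B=\phi(\alpha\bar\theta)$, so that $K=A+B$. Let $\pi_\theta(b)=\alpha b-c(b)/\theta$. This function is strictly increasing up to $\phi(\alpha\theta)$ and strictly decreasing afterward. Because
\[
u_n=\pi_\theta(b)-u_m(a,b)+\pi_{\theta_m}(a),
\]
the equilibria of $\Gamma(\theta)$ are the saddle points of $u_m(a,b)-\pi_\theta(b)$, with $a$ maximizing and $b$ minimizing.

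Let $(a,b)$ and $(a',b')$ be equilibria of $\Gamma(\theta)$ and $\Gamma(\theta')$, and let $U(\theta)$ and $U(\theta')$ be the manager's payoffs in them. The optimality of $a'$ and then of $b$ gives
\begin{equation}\label{rp}
U(\theta')\ \ge\ u_m(a,b')\ \ge\ U(\theta)+\pi_\theta(b')-\pi_\theta(b).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:tour}}

\begin{proof}
\emph{Bounds.} An agent who exerts the larger effort $e$ earns at most $2\alpha e-c(e)/\bar\theta$. Zero effort earns at least zero, so $e\le\bar e$.

\emph{First-order conditions.} Suppose that $a,b>0$. For small $|t|$, the deviations $a+t$ and $b-t$ are feasible and unprofitable, so
\[
1-\frac{(1-q)S+\frac{c(b-t)-c(b)}{\alpha\theta}}{S-t}
\ \le\ P(d+t)\ \le\
\frac{qS+\frac{c(a+t)-c(a)}{\alpha\theta_m}}{S+t}.
\]
Both bounds are differentiable and equal $q$ at $t=0$. They therefore have the same derivative there, and $P$ is differentiable at $d$. The first-order conditions are \eqref{foc}.

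If $a=0$, a deviation to $t>0$ gives $qt+b\,[P(d+t)-q]\le c(t)/(\alpha\theta_m)=o(t)$. Hence $q=0$. Symmetrically, $b=0$ implies $q=1$. So $a=0$ implies $b>0$, and the same inequality shows that the right derivative of $P$ at $d$ is zero. Since $P$ vanishes to the left of $d$, we have $p=0$, and \eqref{foc} follows. The case $b=0$ is symmetric.

\emph{Uniqueness.} Subtracting one first-order condition from the other gives
\begin{equation}\label{diff}
\frac{c'(a)}{\theta_m}-\frac{c'(b)}{\theta}-\alpha\bigl(2P(a-b)-1\bigr)=0.
\end{equation}
By Assumption~\ref{A1}, the left-hand side is strictly increasing in $a$ and strictly decreasing in $b$ on $[0,\bar e]^2$. If $(a,b)$ and $(a',b')$ are saddle points, so is $(a',b)$. Then \eqref{diff} gives $a'=a$, and hence $b'=b$. This proves (i). Part (ii) follows because equilibria are unique and bounded, and limits of equilibria are equilibria.

\emph{Monotonicity.} Let $\theta'>\theta$. Adding \eqref{rp} to the same inequality with the types reversed gives $(c(b')-c(b))(1/\theta'-1/\theta)\le0$, so $b'\ge b$. If $b'=b$, then \eqref{diff} gives $a'\le a$, so $d'\le d$. Suppose that $b'>b$ and $d'>d$. Write the manager's payoff as $v(d,b)=\alpha P(d)(d+2b)-c(d+b)/\theta_m$. The efforts $d+b'$ and $d'+b$ lie in $[a,a']\subseteq[0,\bar e]$. Her optimality in the two subgames implies
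\[
0\le v(d',b')-v(d,b')-v(d',b)+v(d,b)\le\Bigl(2\alpha\bar g-\frac{\kappa}{\theta_m}\Bigr)(d'-d)(b'-b)<0,
\]
a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hire}}

\begin{proof}
(i) By \eqref{focw}, both $a-A(q)$ and $b-\phi(\alpha\theta)$ have the sign of $w$, and each has absolute value at most $\alpha\bar\theta|w|/\kappa$. By Assumption~\ref{A1}, $p$ times their sum equals $\lambda w$ for some $\lambda\in[0,1)$. Hence
\[
p\,[A(q)+\phi(\alpha\theta)]-q=w-\lambda w,
\]
which has the sign of $w$.

(ii) and (iii). The payoff $U$ is continuous, so it has a largest maximizer $\theta$, which is the manager's choice.

Suppose that $w<0$, so that $b<\phi(\alpha\theta)$. If $\theta<\bar\theta$, a slightly larger type $\theta'$ has $b\le b'<\phi(\alpha\theta)$ by Lemma~\ref{lem:tour}. Then \eqref{rp} gives $U(\theta')\ge U(\theta)$, a contradiction. Thus $\theta=\bar\theta$.

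Whenever $w\le0$, equation \eqref{focw} gives $S\le A(q)+\phi(\alpha\theta)$. This proves (iii) in that case.

Now suppose that $w>0$, so that $b>\phi(\alpha\theta)$ and $p>0$. Let $\underline b\le b$ be the equilibrium effort of type $\underline\theta$. If $\underline b<b$, then by continuity some type $\theta'$ has $\phi(\alpha\theta)<b'<b$, and \eqref{rp} gives $U(\theta')>U(\theta)$. Hence $\underline b=b$. By \eqref{focw}, the wedge $\underline w$ in $\Gamma(\underline\theta)$ is then positive too.

In any subgame with a positive wedge, \eqref{focw} and Assumption~\ref{A1} give
\[
pA(q)\le q,\qquad p\,(a-A(q))<\frac w2,\qquad pb<\frac{\theta}{2\bar\theta}(1+w).
\]
Since $p(a+b)=q+w$, the first two inequalities imply $pb>w/2$. Consequently,
\begin{equation}\label{corner}
a-A(q)<b\qquad\text{and}\qquad w<\frac{\theta}{\bar\theta}(1+w).
\end{equation}
The second inequality, applied in $\Gamma(\underline\theta)$, gives $1+\underline w<\bar\theta/(\bar\theta-\underline\theta)$. By \eqref{focw} and Assumption~\ref{A2}, $b=\underline b<B/2$. The first inequality, applied in $\Gamma(\theta)$, now gives $S<A(q)+2b<K(q)$. Finally, $\phi(\alpha\theta)<b<B$ shows that $\theta<\bar\theta$.
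\end{proof}

\subsection{Proof of Proposition~\ref{prop:head}}

\begin{proof}
There is nothing to prove if sabotage never occurs. Suppose that it occurs at $h_0\in\mathcal H$, with hire $\theta_0<\bar\theta$ and margin $x_0$.

\textbf{Step 1.} \emph{In any equilibrium with sabotage, either $x_0\in D$ or $x_0<\bar x$.}
By Lemma~\ref{lem:hire}(i) and (ii),
\[
G(x_0)\le g(x_0)\,[A(G(x_0))+\phi(\alpha\theta_0)].
\]
If $g(x_0)>0$, then $x_0\in D$ because $\phi(\alpha\theta_0)<B$. Otherwise $G(x_0)=0$. If $D$ had no point to the right of $x_0$, then $g\le G/B$ almost everywhere on $(x_0,\infty)$. Gr\"onwall's inequality would then give $G\equiv0$, which is impossible. So $x_0<\bar x$.

In particular, $D$ is nonempty and $\bar x$ is finite. At any point of $D$ we have $g>0$, and hence $G>0$. Thus $G(\bar x)>0$.

\textbf{Step 2.} \emph{Some head start gives the strongest candidate the margin $\bar x$.}
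Let $X(h)$ and $W(h)$ be the margin and wedge in $\Gamma(\bar\theta)$ under $h\in\mathcal H$. Both are continuous, by Lemma~\ref{lem:tour} and the identity $W=c'(b)/(\alpha\bar\theta)-1$. Moreover, $X$ is injective. Indeed, the margin determines $(q,p)$, hence $S=Y(q,p)$, hence both efforts by \eqref{foc}, and hence $h=X-a+b$.

Choose $h^\dagger\in\mathcal H$ with $h^\dagger>\bar x+\bar e$. Lemma~\ref{lem:tour}(iii), Step~1, and the bound $|X(h)-h|\le\bar e$ give
\[
X(h_0)\le x_0\le\bar x<X(h^\dagger),\qquad h_0\le\bar x+\bar e<h^\dagger.
\]
So $X$ is strictly increasing on $\mathcal H$, and there is a unique $h_1\in[h_0,h^\dagger)$ with $X(h_1)=\bar x$.

\textbf{Step 3.} \emph{The wedge vanishes at $h_1$, and $h_1=\bar h$.}
By Lemma~\ref{lem:hire}(i), $W(h)>0$ if and only if $X(h)\in D$. Hence $W\le0$ to the right of $h_1$. By Step~1, the set $D\cap[x_0,\bar x]$ has supremum $\bar x$, and all its points are values of $X$. So $h_1$ is a limit of head starts $h\le h_1$ with $W(h)>0$. Continuity gives $W(h_1)=0$.

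By \eqref{focw}, the efforts at $h_1$ are $A(G(\bar x))$ and $B$. Therefore $h_1=\bar h$, and output in $\Gamma(\bar\theta)$ is $K(G(\bar x))$. The equality $W(h_1)=0$ also shows that $\bar x\notin D$ and that $g(\bar x)=G(\bar x)/K(G(\bar x))>0$.

\textbf{Step 4.} \emph{Conclusion.}
By Steps~1 and~3, every equilibrium with sabotage has a margin strictly below $\bar x$. If $h\ge\bar h$, then by Lemma~\ref{lem:tour}(iii) every candidate produces a margin of at least $X(h)\ge\bar x$. So there is no sabotage. By Lemma~\ref{lem:hire}(ii), every head start with $W(h)>0$ causes sabotage, and such head starts approach $\bar h$. This proves (i).

If $h<\bar h$, the equilibrium margin $x$ is below $\bar x$, either because there is sabotage or because $x=X(h)$. Since $g(\bar x)>0$, we have $G(x)<G(\bar x)$. Lemma~\ref{lem:hire}(iii) gives $S\le K(G(x))<K(G(\bar x))$, which proves (ii). Every optimal head start is thus at least $\bar h$, and by (i) it secures the strongest hire.
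\end{proof}

\subsection{Proofs of Proposition~\ref{prop:enough} and Corollary}

We first record two facts about $I$ under \eqref{S}.

First, $I$ is well defined, since $g=0$ on any interval where $G$ is constant. Its graph is the compact curve $\{(G(x),g(x)):x\in[-\infty,\infty]\}$. So $I$ is continuous, with $I(0)=I(1)=0$.

Second, $I$ is concave if and only if $g$ is log-concave. Either property implies that $g>0$ exactly on the interval where $0<G<1$. On that interval, $I'(G(x))=g'(x)/g(x)$, and either property is equivalent to this ratio being nonincreasing.

\begin{proof}[Proof of Proposition~\ref{prop:enough}]
Because $\mathcal H=\mathbb R$, the map $X$ is onto. Some head start therefore has $X(h)\in D$ and causes sabotage. Let $\bar q=G(\bar x)$ and $\bar S=K(\bar q)=G(\bar x)/g(\bar x)$. Since $g(\bar x)>0$, we have $\bar q\in(0,1)$.

By Proposition~\ref{prop:head}, the principal maximizes $Y(G(x),g(x))$ over $x\ge\bar x$. The objective equals $\bar S$ at $\bar x$ and tends to $\phi(\alpha\theta_m)<\bar S$ as $x\to\infty$. So a maximum exists. Define
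\[
R(q)=\phi\bigl(\alpha\theta_m(q+\bar SI(q))\bigr)+\phi\bigl(\alpha\bar\theta(1-q+\bar SI(q))\bigr).
\]
Then $R(\bar q)=\bar S$. Since \eqref{Y} is a contraction, $Y(q,I(q))>\bar S$ if and only if $R(q)>\bar S$. The function $R$ is concave, because $I$ is concave and $\phi$ is increasing and concave. Hence $\bar h$ is optimal if and only if $R'(\bar q)\le0$. With $\eta=\bar SI'(\bar q)=G(\bar x)g'(\bar x)/g(\bar x)^2$,
\[
R'(\bar q)=\alpha\left(\frac{1+\eta}{k_m}-\frac{1-\eta}{k_n}\right).
\]
This is nonpositive exactly when \eqref{test} holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:normal}]
With $z=x/\sigma$, we have $x\in D$ if and only if $\psi(z)>\sigma$. We claim that $\psi$ decreases strictly from $\infty$ to $0$. The limits are immediate.

Let $\ell=f/F$. Then $\ell'=-\ell\,(z+\ell)$, where $z+\ell=\E[z-Z\mid Z<z]>0$ for a standard normal $Z$. For $z>0$, both $f$ and $\ell$ decrease. For $z\le0$, the conditional density of $z-Z$ is at most $\ell$, so its mean is at least $1/(2\ell)$. Hence $\ell'\le-1/2$, while $2f'\le2f(1)<1/2$. Since $\theta_m\le\bar\theta$, the claim follows. Thus $D\ne\emptyset$ and $\bar x=\sigma\bar z$, where $\bar z=\psi^{-1}(\sigma)$. Propositions~\ref{prop:head} and~\ref{prop:enough} apply.

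Condition \eqref{test} reads
\[
-\frac{\bar zF(\bar z)}{f(\bar z)}\le\frac{\bar\theta-\theta_m}{\bar\theta+\theta_m}.
\]
The function $-zF(z)/f(z)$ is nonpositive for $z\ge0$. For $z<0$ it equals $\int_0^\infty\exp(-u-u^2/(2z^2))\,du$, which increases strictly from $0$ to $1$ as $|z|$ grows. So $z^*$ is well defined, and \eqref{test} is equivalent to $\bar z\ge z^*$, that is, to $\sigma\le\psi(z^*)$.

If $\theta_m\ge\bar\theta/4$, the ability ratio above is at most $0.6$. From $f(-0.9)=0.2660\ldots$ and $F(-0.9)=0.1840\ldots$ we get $0.9F(-0.9)/f(-0.9)>0.62$ and $\psi(-0.9)<1.99\,\alpha\bar\theta$. Hence $z^*>-0.9$ and $\psi(z^*)<\sigma$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rule}}

\begin{proof}
The graph of $\hat I$ is the upper boundary of the convex hull of the graph of $I$. So $\hat I$ is continuous, $\hat I(0)=\hat I(1)=0$, and each point of its graph is a convex combination of at most two points $(G(x),g(x))$. By \eqref{P}, every rule satisfies $p\le\hat I(q)$.

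We have $\hat q<1$, so continuity gives $\hat q=\hat I(\hat q)K(\hat q)$. Substituting in \eqref{Y} yields $Y(\hat q,\hat I(\hat q))=K(\hat q)$. In particular, $Y^*\ge K(\hat q)$.

\textbf{Upper bound.} Suppose that a rule causes sabotage and that $q>0$ in equilibrium. Lemma~\ref{lem:hire} gives $q\le p\,[A(q)+\phi(\alpha\theta)]$. Hence $p>0$ and $q<\hat I(q)K(q)$. We conclude that
\begin{equation}\label{sab}
\text{sabotage implies }q<\hat q\text{ or }q=0.
\end{equation}
By Lemma~\ref{lem:hire}(iii), a rule that causes sabotage yields $S<K(q)\le K(\hat q)\le Y^*$. Without sabotage, $S\le K(\hat q)$ if $q\le\hat q$, and $S=Y(q,p)\le Y(q,\hat I(q))$ if $q>\hat q$. Thus $S\le Y^*$ always, with strict inequality under sabotage.

\textbf{Attainment.} Let $q^*$ solve \eqref{Ystar}. If $q^*=0$, take $h=-\infty$. The manager is then indifferent and hires $\bar\theta$, and output is $B=Y(0,0)$.

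If $q^*>0$, write
\[
(q^*,\hat I(q^*))=\lambda\,(G(x_1),g(x_1))+(1-\lambda)\,(G(x_2),g(x_2)),
\]
and consider the rules
\[
P_h(d)=\lambda G(d+h+x_1)+(1-\lambda)G(d+h+x_2),\qquad h\in\mathbb R.
\]
In $\Gamma(\bar\theta)$, the equilibrium value of $d+h$ is continuous in $h$ and within $\bar e$ of $h$. It is therefore zero for some $h$. Under that rule, hiring $\bar\theta$ gives $(q,p)=(q^*,\hat I(q^*))$ and output $Y^*$. By Lemma~\ref{lem:tour}(iii), any other hire gives $q\ge q^*$, so that $q\ge\hat q$ and $q>0$. By \eqref{sab}, the manager hires $\bar\theta$. This proves (i).

\textbf{Part (ii).} If $g$ is log-concave, then $\hat I=I$, and we may take $\lambda=1$. If $\hat q>0$, then $Y^*\ge K(\hat q)>B\ge Y(1,0)$. So $q^*\in(0,1)$, and $x_1$ is finite.

\textbf{Part (iii).} Let $I_0$ be the density-quantile function of $g_0$. It is symmetric about $1/2$ and not concave, so $I_0(q_0)<\hat I_0(q_0)$ for some $q_0\in(0,1/2]$. Take $c(e)=\exp(e)-1-e$ and any $\bar\theta>0$. Define $\theta_m\le\bar\theta$ by
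\[
\frac1{\theta_m}=\frac1{\bar\theta}+\alpha(1-2q_0),
\]
and choose $\underline\theta\le\theta_m$ small enough for Assumption~\ref{A2}. Then
\[
Y(q,0)=\log(1+\alpha\theta_mq)+\log\bigl(1+\alpha\bar\theta(1-q)\bigr)
\]
is uniquely maximized at $q_0$. For large $\sigma$, \eqref{S} holds, with $I=I_0/\sigma$ and $\hat I=\hat I_0/\sigma$.

Let $q_\sigma$ maximize $Y(q,I_0(q)/\sigma)$ over $[0,1]$. No single head start yields more than this maximum. The objective converges uniformly to $Y(q,0)$, so $q_\sigma\to q_0$. Also $\hat q\le K(1)\max g_0/\sigma\to0$. For large $\sigma$, we therefore have $q_\sigma>\hat q$ and $I_0(q_\sigma)<\hat I_0(q_\sigma)$. Hence
\[
Y^*\ge Y\bigl(q_\sigma,\hat I_0(q_\sigma)/\sigma\bigr)>Y\bigl(q_\sigma,I_0(q_\sigma)/\sigma\bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:alpha}}

\begin{proof}
Assumptions~\ref{A1} and~\ref{A2} hold for every $\alpha\in(0,1)$, and $\phi(v)=v$. For $k\in[0,1)$, the derivative of $\alpha(1-\alpha)/(1-k\alpha)$ has the sign of $1-2\alpha+k\alpha^2$. This function is therefore single-peaked on $[0,1]$. Its peak is at $(1+\sqrt{1-k})^{-1}$, where its value is $(1+\sqrt{1-k})^{-2}$.

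(i) Consider the manager's choice. If $w\ge0$, then $q\le Sp$, and Lemma~\ref{lem:hire}(iii) gives $S\le2\alpha\theta_mSp+\alpha\bar\theta$. If $w<0$, she hires $\bar\theta$, and \eqref{foc} gives
\[
S=2\alpha\theta_mSp+\alpha\bar\theta+\alpha(\bar\theta-\theta_m)w\le2\alpha\theta_mSp+\alpha\bar\theta.
\]
In both cases, $S\le\alpha\bar\theta/(1-2\alpha\theta_m\bar g)$. Multiply by $1-\alpha$ and take $k=2\theta_m\bar g$.

(ii) Condition \eqref{S} holds for every $\alpha\in(0,1)$. In \eqref{Ystar}, we may enlarge $[\hat q,1]$ to the set $\{q:\hat I(q)K(q)\le q\}$ without changing the maximum. Indeed, at any $q<\hat q$ in this set, the right-hand side of \eqref{Y} with $S=K(q)$ and $p=\hat I(q)$ is at most $K(q)$. Hence $Y(q,\hat I(q))\le K(q)<Y^*$. Solving \eqref{Y}, we find that the principal maximizes
\[
\frac{\alpha(1-\alpha)\,[\theta_mq+\bar\theta(1-q)]}{1-\alpha(\theta_m+\bar\theta)\hat I(q)}
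\qquad\text{subject to}\qquad
\alpha\hat I(q)(2\theta_mq+\bar\theta)\le q.
\]
The objective is continuous, and the feasible subset of $[0,1]^2$ is compact. The maximum is positive, so it is attained at some $\alpha\in(0,1)$. For fixed $q$, single-peakedness with $k=(\theta_m+\bar\theta)\hat I(q)$ shows that the best feasible ratio is $\alpha(q)$.
\end{proof}

\singlespacing
\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=2pt}

\item Bobkov, Sergey. 1996. ``Extremal Properties of Half-Spaces for Log-Concave Distributions.'' \emph{Annals of Probability} 24(1):35--48.

\item Carmichael, H.~Lorne. 1988. ``Incentives in Academics: Why Is There Tenure?'' \emph{Journal of Political Economy} 96(3):453--472.

\item Clausen, Andrew and Carlo Strub. 2020. ``Reverse Calculus and Nested Optimization.'' \emph{Journal of Economic Theory} 187.

\item Drugov, Mikhail and Dmitry Ryvkin. 2017. ``Biased Contests for Symmetric Players.'' \emph{Games and Economic Behavior} 103:116--144.

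\item Drugov, Mikhail and Dmitry Ryvkin. 2020. ``Tournament Rewards and Heavy Tails.'' \emph{Journal of Economic Theory} 190.

\item Drugov, Mikhail, Dmitry Ryvkin, and Jun Zhang. 2024. ``Tournaments with a Standard.'' arXiv:2412.01139.

\item Friebel, Guido and Michael Raith. 2004. ``Abuse of Authority and Hierarchical Communication.'' \emph{RAND Journal of Economics} 35(2):224--244.

\item Fu, Qiang and Zenan Wu. 2020. ``On the Optimal Design of Biased Contests.'' \emph{Theoretical Economics} 15(4):1435--1470.

\item Gershkov, Alex, Jianpei Li, and Paul Schweinzer. 2009. ``Efficient Tournaments within Teams.'' \emph{RAND Journal of Economics} 40(1):103--119.

\item G\"uth, Werner, Ren\'e Lev\'insk\'y, Kerstin Pull, and Ori Weisel. 2016. ``Tournaments and Piece Rates Revisited: A Theoretical and Experimental Study of Output-Dependent Prize Tournaments.'' \emph{Review of Economic Design} 20(1):69--88.

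\item Imhof, Lorens and Matthias Kr\"akel. 2014. ``Tournaments with Gaps.'' \emph{Economics Letters} 122(2):211--214.

\item Lazear, Edward~P. and Sherwin Rosen. 1981. ``Rank-Order Tournaments as Optimum Labor Contracts.'' \emph{Journal of Political Economy} 89(5):841--864.

\item Moulin, Herv\'e and Jean-Philippe Vial. 1978. ``Strategically Zero-Sum Games: The Class of Games Whose Completely Mixed Equilibria Cannot Be Improved Upon.'' \emph{International Journal of Game Theory} 7:201--221.

\item Nalebuff, Barry~J. and Joseph~E. Stiglitz. 1983. ``Prizes and Incentives: Towards a General Theory of Compensation and Competition.'' \emph{Bell Journal of Economics} 14(1):21--43.

\item Xiao, Peiran and Hashim Zaman. 2026. ``Tournaments with Managerial Discretion.'' arXiv:2609.04068.

\end{list}

\end{document}
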